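\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\opt}{^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\erm}{\widehat{\theta}}
\newcommand{\est}{\widetilde{\theta}}
\newcommand{\cd}{\stackrel{d}{\to}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Efficient M-estimation at almost every distribution}
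\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theory of efficient M-estimation assumes that the population loss has a unique minimizer and is smooth and curved around it, at least along a smooth manifold. This paper removes those assumptions. For every Lipschitz convex loss on a compact convex subset of $\R^d$ and almost every distribution $P$, empirical risk minimization has excess risk $(\kappa(P)+o(1))/n$ for an explicit finite $\kappa(P)$, and no estimator improves on $\kappa(P)$ outside a null set of distributions. When the score has nonsingular covariance, the empirical minimizer is also asymptotically normal and efficient. The lower bound has a version for arbitrary losses, which extends Le Cam's super-efficiency theorem to general loss minimization. We also bound the dimension of the set of distributions at which convergence is slower.
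\end{abstract}

\section{Introduction}

Given a loss $\ell_z(\theta)$, a parameter set $\Theta$, and $n$ independent observations from a distribution $P$ on $\cZ$, an estimator $\est_n$ should nearly minimize $L_P(\theta)=\E_P[\ell_Z(\theta)]$. We write $L_P\opt=\inf_\Theta L_P$ and measure performance by the excess loss and the risk
\[
  \ex_P(\theta)=L_P(\theta)-L_P\opt,
  \qquad R_n(\est,P)=\E_{P^n}[\ex_P(\est_n)].
\]
Areces and Duchi~\cite{AD} determine the convex losses for which the risk can tend to zero uniformly in $P$, and they show that it may do so arbitrarily slowly. They then ask what is possible at individual distributions, as measured by
\begin{equation}\label{eq:game}
  \inf_{\est}\,\sup_P\,\limsup_n\, n^\gamma R_n(\est,P),
\end{equation}
and they pose the problem of extending super-efficiency theory to general loss minimization. The first difficulty is that a general convex problem comes with no efficiency bound. The usual bound involves the Hessian of $L_P$ at its minimizer. That minimizer may not be unique, it may lie on a kink of $L_P$ or on a rough part of the boundary of $\Theta$, and the Hessian may vanish or fail to exist.

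We show that an exact efficiency bound exists nonetheless. Call the problem \emph{Lipschitz} if $\Theta\subset\R^d$ is compact and convex and the losses are convex with a common Lipschitz constant. Let $P_n$ be the empirical distribution and let $\erm_n$ be any minimizer of $L_{P_n}$. We prove that in every Lipschitz problem the limit
\begin{equation}\label{eq:kappa}
  \kappa(P)=\lim_n n\left(L_P\opt-\E[L_{P_n}\opt]\right)
\end{equation}
exists and is finite for almost every $P$, and that for every estimator $\est$,
\begin{equation}\label{eq:main}
  \lim_n nR_n(\erm,P)=\kappa(P)\le\limsup_n nR_n(\est,P)
  \quad\text{for almost every }P.
\end{equation}
For finite $\cZ$, ``almost every'' refers to Lebesgue measure. In general it means that a small random reweighting of an arbitrary distribution has the property with probability one. The loss is never perturbed. Thus the minimax rate $n^{-1/2}$ of stochastic convex optimization, and every other rate slower than $1/n$, describes the limiting behavior at only a null set of distributions.

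That estimators can beat the information bound only on a null set goes back to Le Cam~\cite{LeCam}; see~\cite{vdV97}. We use the classical method, which combines a local Bayes bound with Lebesgue's density theorem. The classical theorem concerns a differentiable functional of $P$, and the minimizer of a general loss need not be one. In nonparametric function estimation, super-efficiency can occur everywhere~\cite{BLZ}.

Limit theorems for convex M-estimators allow non-differentiable losses but assume that $L_P$ has a positive definite Hessian~\cite{Haberman,Niemiro}, and other rates appear without it~\cite{Knight}. Duchi and Ruan~\cite{DR} prove local asymptotic minimax theorems for smooth constrained problems. Davis, Drusvyatskiy, and Jiang~\cite{DDJ} treat non-smooth problems that have a smooth active manifold and a stable solution. Instance-specific guarantees are also available for one-dimensional problems with a gradient oracle~\cite{ZCDL} and for linear losses~\cite{YY}. The quantities governing the last two works are versions of the function $\omega$ that we use below. Hanneke and Moran~\cite{HM} classify the pointwise rates of binary classification. To our knowledge, no earlier result identifies the efficient risk for general convex losses.

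Our proofs borrow two further ideas. Optimization problems are known to behave well after almost every \emph{linear tilt} of the objective, through Alexandrov's theorem or semi-algebraic geometry~\cite{BDL,DIL}; see~\cite{ADS} for a statistical use of random tilts. Carmon, Livni, and Yehudayoff~\cite{CLY} bound the worst-case risk of $\erm_n$ by splitting a convex loss into a linear part and a nonnegative remainder. We use this splitting to show that reweighting $P$ and sampling from $P$ each act, to second order, as a linear tilt.

Section~\ref{sec:results} states the main results, which also cover unbounded domains and gradients, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:exceptional} studies the exceptional distributions and the quantity~\eqref{eq:game}. Section~\ref{sec:beyond} extends the theory to differentiable non-convex losses and shows that the $1/n$ rate fails in infinite dimensions.

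\paragraph{Notation}
The $\sigma$-field on $\cZ$ is countably generated. Losses are jointly measurable with values in $[0,\infty]$. In a Lipschitz problem we take them to be bounded, which subtracting $\min\ell_z$ achieves. Unless we say otherwise, $\Theta\subset\R^d$ and each $\ell_z$ are closed and convex. We write $\Theta\opt(P)$ for the set of minimizers of $L_P$, and $\erm_n$ is any measurable choice from $\Theta\opt(P_n)$ when that set is non-empty. The space $L^2_0(P)$ consists of the mean-zero functions in $L^2(P)$, and $(Q-P)f=\E_Q[f]-\E_P[f]$. The norm $\norm{\cdot}$ is Euclidean, $B^\dagger$ is the pseudo-inverse of $B$, and $c,C$ are positive constants that do not depend on $n$.

\section{Efficiency bounds on the risk}\label{sec:results}

\subsection{Null sets of distributions}

We adapt the cube-null sets of infinite-dimensional analysis, which in separable Banach spaces coincide with the Gaussian null sets~\cite{Csornyei}.

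\begin{definition}\label{def:null}
Let $P_0$ be a distribution, and let $h_1,h_2,\ldots$ be a finite or infinite linearly independent sequence in $L^2_0(P_0)$ with $\sum_j\norm{h_j}_\infty\le\frac12$. The distributions
\begin{equation}\label{eq:cube}
  P_t=\Big(1+\sum_j t_jh_j\Big)P_0,\qquad t_j\in(-1,1),
\end{equation}
form a \emph{linear family}. The family is a \emph{cube} if the $h_j$ span a dense subspace of $L^2_0(P_0)$. A set $\mathcal N$ of distributions is \emph{null} if, for every cube, $P_t\notin\mathcal N$ almost surely when the $t_j$ are independent and uniform.
\end{definition}

Countable unions of null sets are null. Every distribution is the center of arbitrarily small cubes, so the complement of a null set is dense even for uniform convergence of likelihood ratios. For finite $\cZ$, a set is null exactly when it is Lebesgue null in each face of the simplex.

\subsection{Scores and tilts}

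We need only first-order information about the loss near its minimizers.

\begin{condition}\label{cond}
The value $L_P\opt$ is finite and $\Theta\opt(P)$ is non-empty and compact. On some compact convex neighborhood $K$ of $\Theta\opt(P)$ relative to $\Theta$, each $\ell_z$ is finite and $M(z)$-Lipschitz, where $\E_P[M^2]<\infty$.
\end{condition}

In a Lipschitz problem, every $P$ satisfies Condition~\ref{cond} with $K=\Theta$ and constant $M$. Suppose instead that the losses are uniformly Lipschitz only on compact subsets of the interior of $\Theta$, which is the dividing line of~\cite{AD} for compact $\Theta$. Then the condition holds with constant $M$ whenever $L_P\opt<\infty$ and $\Theta\opt(P)$ is a non-empty compact subset of the interior.

Fix $\theta\opt\in\Theta\opt(P)$. A \emph{score} is a measurable $g:\cZ\to\R^d$ with $\E_P[g]=0$ and $\norm{g}\le M+\E_P[M]$ such that
\begin{equation}\label{eq:remainder}
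  D_z(\theta):=\ell_z(\theta)-\ell_z(\theta\opt)-\ip{g(z)}{\theta-\theta\opt}\ge0
  \quad\text{for all }\theta\in\Theta.
\end{equation}
Scores exist under Condition~\ref{cond} (Appendix~\ref{app:score}). Let $\Sigma=\E_P[gg^T]$ and let $V$ be the range of $\Sigma$. The gain from re-optimizing after tilting $L_P$ by a vector $v$ is
\[
  \omega(v):=-\inf_{\theta\in\Theta}\left\{\ex_P(\theta)+\ip{v}{\theta-\theta\opt}\right\}.
\]

\begin{definition}\label{def:regular}
A distribution $P$ satisfying Condition~\ref{cond} is \emph{regular} for $(\theta\opt,g)$ if there is a positive semidefinite matrix $A$, vanishing on $V^\perp$, such that
\[
  \omega(v)=\tfrac12v^TAv+o(\norm{v}^2)\quad\text{as }v\to0\text{ in }V.
\]
We then set $\kappa(P)=\frac12\tr(A\Sigma)$ and let $W\sim\mathsf N(0,\Sigma)$.
\end{definition}

In a smooth unconstrained problem with $\Sigma\succ0$, the matrix $A$ is the inverse Hessian of $L_P$. Definition~\ref{def:regular} does not require $L_P$ to be differentiable, and $A$ may be singular.

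\subsection{The efficiency theorems}

The first theorem says that regularity need not be assumed.

\begin{theorem}\label{thm:regular}
Almost every $P$ satisfying Condition~\ref{cond} is regular, for every choice of minimizer and score.
\end{theorem}

The second says that regularity suffices for the full limit theory.

\begin{theorem}\label{thm:erm}
Let $P$ be regular, and assume that $M$ is bounded or that $\Sigma\succ0$. Then
\[
  n\,\ex_P(\erm_n)\cd\tfrac12W^TAW.
\]
If $\Sigma\succ0$, then $\theta\opt$ is the unique minimizer and
\[
  \sqrt n(\erm_n-\theta\opt)=-\frac1{\sqrt n}\sum_{i=1}^nAg(Z_i)+o_P(1)\cd\mathsf N(0,A\Sigma A).
\]
In a Lipschitz problem, $nR_n(\erm,P)\to\kappa(P)$ and the identity~\eqref{eq:kappa} holds.
\end{theorem}

The third says that these limits can be improved only on a null set. Let $\mathcal W$ be the set of continuous non-decreasing functions $w:[0,\infty]\to[0,1]$.

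\begin{theorem}\label{thm:super}
Fix a sequence of estimators $\est_n$ and a seminorm $N$ on $\R^d$. For almost every $P$ satisfying Condition~\ref{cond} and all $w\in\mathcal W$,
\[
  \limsup_n\E_{P^n}\big[w(n\ex_P(\est_n))\big]\ge\E\big[w(\tfrac12W^TAW)\big],
  \qquad
  \limsup_n nR_n(\est,P)\ge\kappa(P).
\]
If in addition $\Sigma\succ0$, then
$\limsup_n\E_{P^n}[w(\sqrt n\,N(\est_n-\theta\opt))]\ge\E[w(N(AW))]$.
\end{theorem}

Together the three theorems give~\eqref{eq:main}. They also evaluate the quantity~\eqref{eq:game} once null sets are discarded.

\begin{corollary}\label{cor:game}
In every Lipschitz problem,
\[
  \inf_{\est}\,\esssup_P\,\limsup_n n^\gamma R_n(\est,P)=
  \begin{cases}
    0&\text{if }\gamma<1,\\
    \esssup_P\kappa(P)&\text{if }\gamma=1,\\
    \infty&\text{if }\gamma>1\text{ and }\esssup_P\kappa(P)>0.
  \end{cases}
\]
\end{corollary}

The lower bound rests on a statement that requires no structure on $\Theta$ or on the loss. The optimal value $L_P\opt$ is always concave in $P$, so it has a Hessian almost everywhere in any finite-dimensional linear family.

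\begin{theorem}\label{thm:general}
Let $\Theta$ be any measurable space and let $\ell\ge0$ be any measurable loss. Let $\{P_t\}$ be a $k$-parameter linear family with $L_{P_0}\opt<\infty$ and Fisher information $I_t$. For every sequence of estimators and Lebesgue almost every $t$,
\[
  \limsup_n nR_n(\est,P_t)\ge-\tfrac12\tr\left(I_t^{-1}\,\nabla_t^2L_{P_t}\opt\right).
\]
\end{theorem}

We give three examples before turning to the proofs.

\begin{example}[The median]
Let $\ell_z(\theta)=|\theta-z|$ with $\Theta=\cZ=[0,1]$, and let $P$ be atomless with quantile function $q$. Then $g(z)=\mathrm{sign}(\theta\opt-z)$ and $\Sigma=1$, and $q(\frac{1-v}2)$ minimizes the tilted loss. So $P$ is regular when $q'(\frac12)$ exists and is finite, and then $\kappa(P)=q'(\frac12)/4$. Reweighting moves the median to a typical quantile, so Theorem~\ref{thm:regular} here reflects the almost everywhere differentiability of monotone functions.
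\end{example}

\begin{example}[Quantile regression and support vector machines]
Take the quantile or hinge loss with bounded covariates, add any Lipschitz convex penalty, and let $\Theta$ be any compact convex set. The conclusion~\eqref{eq:main} holds with no conditional density, margin condition, strict complementarity, or smoothness of $\Theta$. Adding~\eqref{eq:kappa} and~\eqref{eq:main} shows that the expected gap between test and training loss is $(2\kappa(P)+o(1))/n$. This is the identity behind the information criteria of Akaike and Takeuchi.
\end{example}

\begin{example}[A degenerate score]
Let $\ell_z(\theta)=(|\theta|-z)_+$ on $\Theta=[-1,1]$, with $P_0(Z\le r)=r^4$ for $r\in[0,1]$. Throughout any cube centered at $P_0$ we have $\theta\opt=0$ and $g=0$. The empirical minimizer $\min_iZ_i$ is of order $n^{-1/4}$, although its excess loss is $o_P(1/n)$. So the condition $\Sigma\succ0$ cannot be dropped from the statement about the parameter.
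\end{example}

\subsection{Proof outline}

Write $u=\theta-\theta\opt$ and $\ex=\ex_P$. Since $\E_P[D_Z(\theta)]=\ex(\theta)$, replacing $P$ by another distribution $Q$ gives
\begin{equation}\label{eq:decomp}
  L_Q(\theta)-L_Q(\theta\opt)=\ex(\theta)+\ip{\E_Q[g]}{u}+(Q-P)D(\theta).
\end{equation}
If $dQ/dP$ is within $\eta$ of $1$, the last term is at most $\eta\ex(\theta)$ in absolute value, because $D\ge0$. A small reweighting therefore acts as a tilt by $\E_Q[g]$, however rough the loss is. Alexandrov's theorem gives a second-order expansion of the concave function $Q\mapsto L_Q\opt$ almost everywhere, and that expansion passes to $\omega$. This proves Theorem~\ref{thm:regular}.

For $Q=P_n$ there is no likelihood ratio to bound. A chaining argument, again based on $D\ge0$, shows that the last term of~\eqref{eq:decomp} is at most $\eta\ex(\theta)+o_P(1/n)$, which proves Theorem~\ref{thm:erm}. For the lower bounds, we show that a near-minimizer of $L_Q$ provides an estimate of the gradient of $Q\mapsto L_Q\opt$, and we bound the error of such estimates.

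\section{Proofs of the main results}\label{sec:proofs}

\subsection{Typical points of a linear family}\label{sec:typical}

Nothing in this subsection uses convexity of the loss. Fix a linear family~\eqref{eq:cube} with $L_{P_0}\opt<\infty$; other families contain no distribution satisfying Condition~\ref{cond}. The densities $p_t=dP_t/dP_0$ lie in $[\frac12,\frac32]$ and are continuous in $t$ for the supremum norm. Because $\ell\ge0$, the function $t\mapsto L_{P_t}\opt$ is finite and continuous.

Given $t$, put $P=P_t$. Applying Gram--Schmidt to the functions $h_j/p_t$ gives bounded orthonormal functions $e_j\in L^2_0(P)$. Division by $p_t$ is an isomorphism from $L^2_0(P_0)$ onto $L^2_0(P)$, so for a cube the $e_j$ form a basis. For fixed $k$, let $e=(e_1,\ldots,e_k)$ and
\[
  Q_s=(1+\ip{s}{e})P,\qquad s\in\R^k\text{ near }0.
\]
Up to an invertible linear change of variables, $Q_s$ is the family obtained by varying the first $k$ coordinates of $t$.

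\begin{lemma}\label{lem:alex}
For almost every $t$ and every $k$, there are a matrix $H\succeq0$, a measurable map $x:\Theta\to\R^k$, and a function $\zeta(s)=o(\norm{s}^2)$ such that
\begin{equation}\label{eq:alex}
  \ex_{Q_s}(\theta)=\ex_P(\theta)-\ip{x(\theta)}{s}+\tfrac12s^THs+\zeta(s)
\end{equation}
for all $\theta$ and all small $s$. Moreover, $x(\theta)=0$ for $\theta\in\Theta\opt(P)$.
\end{lemma}
\begin{proof}
As an infimum of affine functions, $t\mapsto L_{P_t}\opt$ is concave. Alexandrov's theorem~\cite[Sec.~6.4]{EG} states that a concave function on an open convex subset of $\R^k$ has a second-order Taylor expansion at almost every point. By continuity, the set of $t$ with such an expansion in the first $k$ coordinates is measurable, so by Fubini's theorem it has full measure. Let $-H$ be the Hessian of $s\mapsto L_{Q_s}\opt$ at $0$. If $L_P(\theta)<\infty$, then $s\mapsto L_{Q_s}(\theta)$ is affine, and subtracting the expansion gives~\eqref{eq:alex}. Otherwise both sides are infinite and we set $x(\theta)=0$. The last claim holds because $\ex_{Q_s}\ge0$.
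\end{proof}

Let $\pi_\sigma$ denote the $\mathsf N(0,\sigma^2I)$ distribution on $\R^k$.

\begin{lemma}\label{lem:lebesgue}
Let $r_n(P_t)\in[0,1]$ be Borel functions of $t$. For almost every $t$, every $k$, and all $\rho,\sigma>0$,
\[
  \limsup_n r_n(P)\ge\limsup_n\int_{\norm{v}\le\rho}r_n(Q_{v/\sqrt n})\,\pi_\sigma(dv).
\]
\end{lemma}
\begin{proof}
Let $\bar r_m=\sup_{n\ge m}r_n$. By Fubini's theorem, almost every $t$ is a Lebesgue point of every $\bar r_m$ in the first $k$ coordinates, for every $k$. At such a point the right side is at most $\bar r_m(P)$ for every $m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regular}}

For $\eta\in(0,1)$, we measure the last term of~\eqref{eq:decomp} by
\[
  T(Q,\eta)=\sup_{\theta\,:\,\ex(\theta)<\infty}\big\{|(Q-P)D(\theta)|-\eta\ex(\theta)\big\}\ge0.
\]
With $v=\E_Q[g]$ and $T=T(Q,\eta)$, the decomposition gives
\begin{equation}\label{eq:sandwich}
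  (1-\eta)\ex(\theta)+\ip{v}{u}-T\le L_Q(\theta)-L_Q(\theta\opt)\le(1+\eta)\ex(\theta)+\ip{v}{u}+T.
\end{equation}
(We use this only when $L_Q$ and $L_P$ are finite at the same points.) Taking infima over $\theta$,
\begin{equation}\label{eq:values}
  (1+\eta)\,\omega\Big(\frac v{1+\eta}\Big)-T\le\ex_Q(\theta\opt)\le(1-\eta)\,\omega\Big(\frac v{1-\eta}\Big)+T.
\end{equation}

Now let $P$ be a point of a cube at which Lemma~\ref{lem:alex} and Condition~\ref{cond} hold, and choose any minimizer and score. We have $\E_{Q_s}[g]=B_ks$ for the matrix $B_k=\E_P[ge^T]$. Its range lies in $V$, and $B_kB_k^T\to\Sigma$ by Parseval's identity. Hence $B_k$ has range $V$ for all large $k$. (For a finite-dimensional cube, take $k$ to be its dimension.) Fix such a $k$.

Since $D\ge0$, we have $|(Q_s-P)D(\theta)|\le\norm{\ip{s}{e}}_\infty\ex(\theta)$. Thus $T(Q_s,\eta)=0$ for small $s$, and in particular
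\begin{equation}\label{eq:reweight}
  T(Q_s,\eta)=o(\norm{s}^2)\quad\text{for each }\eta.
\end{equation}
Lemma~\ref{lem:alex} gives $\ex_{Q_s}(\theta\opt)=\frac12s^THs+o(\norm{s}^2)$. Apply the left inequality of~\eqref{eq:values} to $Q_{(1+\eta)s}$ and the right one to $Q_{(1-\eta)s}$. This yields
\[
  \frac{1-\eta}2s^THs-o(\norm{s}^2)\le\omega(B_ks)\le\frac{1+\eta}2s^THs+o(\norm{s}^2).
\]
As $\eta$ is arbitrary, $\omega(B_ks)=\frac12s^THs+o(\norm{s}^2)$. Taking $s=B_k^\dagger v$ shows that $P$ is regular with $A=(B_k^\dagger)^THB_k^\dagger$. The function $\omega$ determines $A$, so $A$ does not depend on $k$. Comparing the two expansions of $\omega(B_ks)$ also gives
\begin{equation}\label{eq:HA}
  H=B_k^TAB_k.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:erm}}

We first show that regularity determines the minimizers of any objective that is close to a tilt of $L_P$. Let $\Pi$ be the orthogonal projection onto $V$.

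\begin{lemma}\label{lem:stable}
Let $P$ be regular and $\delta_n\to0$. Let $Q^{(n)}$ be distributions such that $v_n=\E_{Q^{(n)}}[g]\in V$, $v_n=O(\delta_n)$, and $T(Q^{(n)},\eta)=o(\delta_n^2)$ for each $\eta$. If $\theta_n$ minimizes $L_{Q^{(n)}}$, then
\[
  \Pi(\theta_n-\theta\opt)=-Av_n+o(\delta_n),
\]
and both $\ex_P(\theta_n)$ and $\ex_{Q^{(n)}}(\theta\opt)$ equal $\frac12v_n^TAv_n+o(\delta_n^2)$. The same holds for random $Q^{(n)}$ with $O_P$ and $o_P$.
\end{lemma}
\begin{proof}
Choose deterministic $\eta_n\to0$ so slowly that $T(Q^{(n)},\eta_n)=o(\delta_n^2)$. The claim about $\ex_{Q^{(n)}}(\theta\opt)$ follows from~\eqref{eq:values}. With $u_n=\theta_n-\theta\opt$, the left inequality of~\eqref{eq:sandwich} then gives
\[
  (1-\eta_n)\ex(\theta_n)+\ip{v_n}{u_n}\le-\tfrac12v_n^TAv_n+o(\delta_n^2).
\]
By the definition of $\omega$, uniformly over $y\in V$ with $\norm{y}\le\delta_n$,
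\[
  (1-\eta_n)\ex(\theta_n)+\ip{v_n+y}{u_n}\ge-\tfrac12(v_n+y)^TA(v_n+y)-o(\delta_n^2).
\]
Subtracting, $\ip{y}{\Pi u_n+Av_n}\ge-\frac12y^TAy-o(\delta_n^2)$. Take $y$ of length $\tau\delta_n$ in the direction opposite to $\Pi u_n+Av_n$. Then $\norm{\Pi u_n+Av_n}\le C\tau\delta_n+o(\delta_n)$ for every $\tau\in(0,1)$, which is the first claim. The two displays with $y=0$ now give
\[
  (1-\eta_n)\ex(\theta_n)=-\ip{v_n}{u_n}-\tfrac12v_n^TAv_n+o(\delta_n^2)=\tfrac12v_n^TAv_n+o(\delta_n^2).\qedhere
\]
\end{proof}

\paragraph{Localization.}
For some $a>0$, the set $K$ contains all $\theta\in\Theta$ with $\dist(\theta,\Theta\opt(P))\le a$. The excess $\ex$ is bounded away from zero on the compact set where this distance equals $a$. Convexity along rays from $\theta\opt$ then gives $\ex(\theta)\ge c\norm{u}$ outside $K$, so replacing $\Theta$ by $K$ leaves $\omega$ unchanged near $0$. The same argument and the uniform law of large numbers on $K$ show that $\emptyset\ne\Theta\opt(P_n)\subset K$ with probability tending to one.

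For the rest of this subsection we may therefore take $\Theta=K$. After replacing $M$ by $2M+\E_P[M]$, each $D_z$ is $M(z)$-Lipschitz. If $\Sigma\succ0$, then $\omega(v)\le C\norm{v}^2$ for all small $v\in\R^d$. Taking $v=-\tau u$ for a small fixed $\tau>0$ gives
\begin{equation}\label{eq:growth}
  \ex(\theta)\ge\tau\norm{u}^2-\omega(-\tau u)\ge c\norm{u}^2\quad\text{on }K.
\end{equation}
In particular, the minimizer is unique in this case.

\paragraph{Sampling acts as a tilt.}
The next lemma is the probabilistic step. For bounded $M$ it holds at every $P$, whether regular or not.

\begin{lemma}\label{lem:sampling}
Fix $\eta\in(0,1)$. If $M$ is bounded, then $\E[T(P_n,\eta)]=o(1/n)$. If $\E_P[M^2]<\infty$ and $\ex(\theta)\ge c\norm{u}^2$ on $K$, then $T(P_n,\eta)=o_P(1/n)$.
\end{lemma}
\begin{proof}
Let $M$ be bounded. For each $j\ge0$, cover $K$ by at most $C2^{jd}$ compact subsets of diameter at most $2^{-j}$. In each subset select a point that \emph{minimizes $\ex$ on that subset}. Let $\theta^j$ be the point selected from a subset containing $\theta$, so that $\norm{\theta^j-\theta}\le2^{-j}$ and $\ex(\theta^j)\le\ex(\theta)$.

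The increment $X_j=D(\theta^{j+1})-D(\theta^j)$ satisfies $|X_j|\le C2^{-j}$. Since $D\ge0$, it also satisfies $\E_P|X_j|\le2\ex(\theta)$, and hence $\E_P[X_j^2]\le C2^{-j}\ex(\theta)$. There are at most $C4^{jd}$ distinct increments at level $j$. By Bernstein's inequality and a union bound, for each $y\ge0$, with probability at least $1-e^{-y}$,
\[
  |(P_n-P)X_j|\le C\sqrt{\frac{2^{-j}(1+j+y)\,\ex(\theta)}n}+C\,\frac{2^{-j}(1+j+y)}n
\]
for all $j$ and $\theta$. Sum over $j\ge J$. On the same event, for constants $c_J\to0$,
\[
  \big|(P_n-P)\big(D(\theta)-D(\theta^J)\big)\big|
  \le c_J\sqrt{\frac{(1+y)\ex(\theta)}n}+c_J\frac{1+y}n
  \le\frac\eta2\ex(\theta)+\Big(c_J+\frac{c_J^2}{2\eta}\Big)\frac{1+y}n.
\]
There are finitely many points $\theta^J$. If $\ex(\theta^J)=0$, then $D(\theta^J)=0$ almost surely. Otherwise the bounded variable $|(P_n-P)D(\theta^J)|$ is at most $\frac\eta2\ex(\theta^J)$ except with exponentially small probability. Integrating over $y$ gives $\limsup_n n\E[T(P_n,\eta)]\le2c_J+c_J^2/\eta$. Let $J\to\infty$.

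For the second claim, write $D=D'+D''$ with $D'=D\,1\{M\le m\}$. The preceding argument applies to $D'$, since $D'\ge0$ and $\E_P[D'(\theta)]\le\ex(\theta)$. The maximal inequality for Lipschitz classes~\cite[Ex.~19.7 and Cor.~19.35]{vdV98} gives
\begin{equation}\label{eq:maximal}
  \E\Big[\sup_{\norm{u}\le r}|(P_n-P)D''(\theta)|\Big]\le\frac{Cr\tau_m}{\sqrt n},
  \qquad\tau_m^2=\E_P[M^21\{M>m\}],
\end{equation}
where $C$ depends only on $d$. Apply Markov's inequality on the ball $\sqrt n\norm{u}\le1$ and on the shells $2^{j-1}<\sqrt n\norm{u}\le2^j$. The probability that $|(P_n-P)D''(\theta)|>\frac\eta2c\norm{u}^2+\epsilon/n$ for some $\theta$ is then at most $C\tau_m(\epsilon^{-1}+\eta^{-1})$, uniformly in $n$. This tends to zero as $m\to\infty$.
\end{proof}

\paragraph{Completing the proof.}
The average $\bar g_n=\frac1n\sum_ig(Z_i)$ lies in $V$ almost surely, and $\sqrt n\,\bar g_n\cd W$. By Lemma~\ref{lem:sampling}, we may apply Lemma~\ref{lem:stable} with $Q^{(n)}=P_n$ and $\delta_n=n^{-1/2}$. This gives both limits in distribution, and also $n\ex_{P_n}(\theta\opt)\cd\frac12W^TAW$.

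It remains to take expectations in a Lipschitz problem. Write $T_n=T(P_n,\frac12)$. Inequality~\eqref{eq:sandwich} and the definition of $\omega$ give
\[
  2\ex(\erm_n)\le4T_n-\ip{4\bar g_n}{\erm_n-\theta\opt}\le4T_n+\ex(\erm_n)+\omega(4\bar g_n).
\]
Together with~\eqref{eq:values}, this shows that at every $P$,
\begin{equation}\label{eq:everyP}
  \ex_P(\erm_n)\le\omega(4\bar g_n)+4T_n
  \quad\text{and}\quad
  \ex_{P_n}(\theta\opt)\le\tfrac12\omega(2\bar g_n)+T_n.
\end{equation}
Regularity and the bound $\omega(v)\le\norm{v}\diam(\Theta)$ imply $\omega(v)\le C\norm{v}^2$ on all of $V$. Since $g$ is bounded and $n\E[T_n]\to0$, the variables $n\ex_P(\erm_n)$ and $n\ex_{P_n}(\theta\opt)$ are uniformly integrable. Both means therefore tend to $\frac12\tr(A\Sigma)$. Finally, $\E[\ex_{P_n}(\theta\opt)]=L_P\opt-\E[L_{P_n}\opt]$, which gives~\eqref{eq:kappa}.

\subsection{Proofs of Theorems~\ref{thm:super} and~\ref{thm:general}}

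We use the following form of the H\'ajek--Le Cam bound for the family $Q_s$ of Section~\ref{sec:typical}. Appendix~\ref{app:bayes} contains its standard proof. Let $\xi\sim\mathsf N(0,I)$ in $\R^k$.

\begin{lemma}\label{lem:bayes}
Let $\Lambda:\R^m\to[0,\infty)$ be convex and even, $F\in\R^{m\times k}$, and $w\in\mathcal W$. For any statistics $X_n\in\R^m$,
\[
  \sup_{\rho,\sigma>0}\,\liminf_n\int_{\norm{v}\le\rho}
  \E_{Q^n_{v/\sqrt n}}\big[w(\Lambda(X_n-Fv))\big]\pi_\sigma(dv)\ge\E\big[w(\Lambda(F\xi))\big].
\]
\end{lemma}

\paragraph{Arbitrary losses.}
Fix $w\in\mathcal W$ and put $r_n(Q)=\E_{Q^n}[w(n\ex_Q(\est_n))]$. Let $P=P_t$ satisfy the conclusions of Lemmas~\ref{lem:alex} and~\ref{lem:lebesgue}, and set $X_n=\sqrt n\,x(\est_n)$. Excess losses are nonnegative, so~\eqref{eq:alex} gives, for $\norm{v}\le\rho$ and $\norm{y}\le a$,
\[
  n\ex_{Q_{v/\sqrt n}}(\est_n)
  \ge n\ex_{Q_{v/\sqrt n}}(\est_n)-n\ex_{Q_{(v+y)/\sqrt n}}(\est_n)
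  =\ip{X_n-Hv}{y}-\tfrac12y^THy+o(1).
\]
The error is uniform in $v$, $y$, and the sample. (If the excess is infinite, the resulting lower bound is trivial.) Maximizing over $y$ gives
\[
  n\ex_{Q_{v/\sqrt n}}(\est_n)\ge\Lambda_a(X_n-Hv)-o(1),
  \qquad\Lambda_a(b):=\max_{\norm{y}\le a}\big\{\ip{b}{y}-\tfrac12y^THy\big\}.
\]
The function $\Lambda_a$ is nonnegative, convex, and even, and $w$ is uniformly continuous. Lemmas~\ref{lem:lebesgue} and~\ref{lem:bayes} therefore show that $\limsup_nr_n(P)\ge\E[w(\Lambda_a(H\xi))]$. Since $\Lambda_a(H\xi)=\frac12\xi^TH\xi$ when $\norm{\xi}\le a$, letting $a\to\infty$ gives
\begin{equation}\label{eq:lower}
  \limsup_n\E_{P^n}\big[w(n\ex_P(\est_n))\big]\ge\E\big[w(\tfrac12\xi^TH\xi)\big].
\end{equation}
The set $\mathcal W$ is separable in the supremum norm, so one null set serves for all $w$ and $k$.

Taking $w(y)=\min\{y/m,1\}$ and letting $m\to\infty$ gives $\limsup_nnR_n(\est,P)\ge\frac12\tr(H)$. The Fisher information in the coordinates $s$ is the identity, so $\tr(H)=-\tr(I_t^{-1}\nabla^2_tL_{P_t}\opt)$. This proves Theorem~\ref{thm:general}.

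\paragraph{Convex losses.}
In a cube, equality~\eqref{eq:HA} gives $\xi^TH\xi=(B_k\xi)^TA(B_k\xi)$ for large $k$, and $B_k\xi\cd W$ as $k$ grows. The first claim of Theorem~\ref{thm:super} follows from~\eqref{eq:lower}, and the second follows by the same truncation.

For the last claim, use instead
\[
  r_n(Q)=\E_{Q^n}\Big[w\Big(\sqrt n\inf_{\theta\in\Theta\opt(Q)}N(\est_n-\theta)\Big)\Big].
\]
This is Borel along the cube, because $t\mapsto\Theta\opt(P_t)$ has closed graph. Let $\Sigma\succ0$. By~\eqref{eq:reweight} and Lemma~\ref{lem:stable}, every minimizer of $L_{Q_s}$ equals $\theta\opt-AB_ks+o(\norm{s})$. Apply Lemmas~\ref{lem:lebesgue} and~\ref{lem:bayes} with $X_n=\sqrt n(\est_n-\theta\opt)$, $F=-AB_k$, and $\Lambda=N$. They give $\limsup_nr_n(P)\ge\E[w(N(AB_k\xi))]$, and we again let $k$ grow.

\section{The exceptional distributions}\label{sec:exceptional}

The supremum in~\eqref{eq:game} includes the null set that Theorem~\ref{thm:regular} discards. The slower the rate, the smaller the set on which it can occur. Say that a $k$-parameter linear family has \emph{full rank} at $t$ if, for some minimizer and score at $P_t$, the vectors $\E_{P_0}[h_jg]$ span $V$. This holds at every $t$ when $\cZ$ has $k+1$ points.

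\begin{theorem}\label{thm:dimension}
Consider a Lipschitz problem, a $k$-parameter linear family, and $\frac12<\gamma\le1$. The points $t$ of full rank at which $R_n(\erm,P_t)$ is not $O(n^{-\gamma})$ form a set of zero $(k-2(1-\gamma))$-dimensional Hausdorff measure.
\end{theorem}

The next result shows that no estimator can improve the codimension $2(1-\gamma)$ in general. It also shows that every $\gamma\in(\frac12,1)$ is the critical exponent in~\eqref{eq:game} for some loss, in contrast with Corollary~\ref{cor:game}.

\begin{proposition}\label{prop:cantor}
For each $\gamma\in(\frac12,1)$ there is a Lipschitz problem with $\cZ=\{0,1\}$ and $\Theta=[0,1]$ in which $R_n(\erm,P)=O(n^{-\gamma})$ for every $P$, while every estimator has $\limsup_nn^\gamma R_n(\est,P)>0$ on a set of Hausdorff dimension at least $2\gamma-1$.
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:dimension}}

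The distributional Laplacian of the convex function $t\mapsto-L_{P_t}\opt$ is a Radon measure $\mu$. Let $\alpha=k-2+2\gamma$, and let $\mathbb B(t,r)$ denote a ball. Outside a set of zero $\alpha$-dimensional Hausdorff measure, $\mu(\mathbb B(t,r))=O(r^\alpha)$ as $r\to0$~\cite[Thm.~6.9]{Mattila}.

Fix such a $t$ of full rank, with its minimizer $\theta\opt$. The function $G(s)=\ex_{P_{t+s}}(\theta\opt)$ is convex and nonnegative, vanishes at $0$, and differs from $-L_{P_{t+s}}\opt$ by an affine function. By the divergence theorem, its mean over the sphere of radius $\rho$ is
\[
  c_k\int_0^\rho r^{1-k}\mu(\mathbb B(t,r))\,dr=O(\rho^{2\gamma}).
\]
For $\norm{s}\le\rho$, Jensen's inequality bounds $G(s)$ by its mean over $\mathbb B(s,\rho)$, which is at most $2^k$ times its mean over $\mathbb B(0,2\rho)$. Hence $G(s)=O(\norm{s}^{2\gamma})$.

Since $T(P_{t+s},\frac12)=0$ for small $s$, the left inequality of~\eqref{eq:values} and the rank condition give $\omega(v)\le C\norm{v}^{2\gamma}$ for small $v\in V$. The bound extends to all of $V$ because $\omega(v)\le\norm{v}\diam(\Theta)$. Now apply~\eqref{eq:everyP} and Lemma~\ref{lem:sampling}.

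\subsection{Proof of Proposition~\ref{prop:cantor}}

Put $\alpha=2\gamma-1$ and $\beta=2^{-1/\alpha}<\frac12$. Construct a Cantor set from $[\frac14,\frac34]$ by repeatedly keeping the two end subintervals of relative length $\beta$. Let $\mu$ give mass $2^{-j}$ to each interval of level $j$, so that $\mu(\mathbb B(p,r))\le Cr^\alpha$ for all $p$ and $r$. Define
\[
  f(p)=\int(p-y)_+\,\mu(dy),\qquad
  \ell_z(\theta)=1-z\theta+\max_{p\in[0,1]}\{p\theta-f(p)\}.
\]
Identify $P$ with $p=P(Z=1)$. Since $0\le f'\le1$, we have $L_p\opt=1-f(p)$, and $f''=\mu$. The preceding proof thus gives the upper bound at every $p\in(0,1)$. At $p\in\{0,1\}$ the risk of $\erm_n$ is zero.

For the lower bound, note that for $p<q$ and every $\theta$,
\[
  \ex_p(\theta)+\ex_q(\theta)\ge f(p)+f(q)-2f\Big(\frac{p+q}2\Big)=\int\min\{y-p,\,q-y\}_+\,\mu(dy).
\]
An interval of level $j$ contains four intervals of level $j+2$. Let $p$ lie in the first and let $q$ be its translate in the last. The two middle intervals make the integral at least $c\beta^j2^{-j}=c\beta^{2\gamma j}$. For $n=\lceil\beta^{-2j}\rceil$, the two sample distributions have bounded KL-divergence. Le Cam's two-point bound gives $R_n(\est,p)+R_n(\est,q)\ge cn^{-\gamma}$.

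Therefore, for each $m$, the function $\sup_{n\ge m}\min\{1,n^\gamma R_n(\est,p)\}$ has $\mu$-average at least $c$ on every interval of sufficiently high level, with $c$ independent of $m$. By martingale convergence, it is at least $c$ for $\mu$-almost every $p$. So $\limsup_nn^\gamma R_n(\est,p)\ge c$ on a set of full $\mu$-measure, and every such set has dimension at least $\alpha$.

\section{The non-convex and infinite-dimensional cases}\label{sec:beyond}

\subsection{Non-convex losses}

When the score is nondegenerate, one derivative can take the place of convexity.

\begin{theorem}\label{thm:nonconvex}
Let $\Theta\subset\R^d$ be any compact set, and let each $\ell_z$ be $M(z)$-Lipschitz on an open set containing $\Theta$, but not necessarily convex. Consider the distributions $P$ such that
\begin{enumerate}
\item[(i)] $L_P\opt<\infty$ and $\E_P[M^2]<\infty$;
\item[(ii)] no two distinct minimizers have $P$-almost surely equal losses;
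\item[(iii)] $\ell_Z$ is almost surely differentiable at a minimizer $\theta\opt$, and the centered gradient $g=\nabla\ell_Z(\theta\opt)-\E_P[\nabla\ell_Z(\theta\opt)]$ has covariance $\Sigma\succ0$.
\end{enumerate}
At almost every such $P$, the minimizer is unique, $\omega$ has the expansion in Definition~\ref{def:regular}, and both limits in distribution of Theorem~\ref{thm:erm} hold. Theorem~\ref{thm:super} holds for this class as well.
\end{theorem}

This removes the hypotheses of consistency and of a nonsingular second derivative from the standard normality theorem~\cite[Thm.~5.23]{vdV98}, at almost every $P$ and under arbitrary compact constraints.

\begin{proof}
Define $D$ by~\eqref{eq:remainder}; it may now be negative. The earlier proofs of these conclusions apply once we verify uniqueness, the bound~\eqref{eq:reweight}, and $T(P_n,\eta)=o_P(1/n)$.

Let $P$ be a point of a cube satisfying Lemma~\ref{lem:alex}. If $\theta'$ is also a minimizer, then $x(\theta')=x(\theta\opt)=0$ for every $k$. So $\ell_Z(\theta')-\ell_Z(\theta\opt)\in L^2_0(P)$ is orthogonal to every $e_j$, and (ii) gives $\theta'=\theta\opt$.

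Let $\nu(\theta)$ be the standard deviation of $D_Z(\theta)$. Then $\nu(\theta)\le C\norm{u}$, and $\nu(\theta)=o(\norm{u})$ by dominated convergence. Cauchy--Schwarz gives $|(Q_s-P)D(\theta)|\le\norm{s}\nu(\theta)$. Choose $k$ so that $B_k$ has rank $d$. By~\eqref{eq:decomp} and Lemma~\ref{lem:alex}, for small $s$,
\[
  \ex(\theta)+\ip{B_ks}{u}+\norm{s}\nu(\theta)\ge-\ex_{Q_s}(\theta\opt)\ge-C\norm{s}^2.
\]
Taking $s=-\tau B_k^\dagger u$ for a small fixed $\tau$ gives $\ex(\theta)\ge c\norm{u}^2$ near $\theta\opt$. By compactness and uniqueness, such a bound holds on all of $\Theta$. It follows that $\norm{s}\nu(\theta)-\eta\ex(\theta)$ is positive only when $\norm{u}\le C\norm{s}/\eta$, where it is $o(\norm{s}^2)$. This proves~\eqref{eq:reweight}.

Finally, apply the maximal inequality~\eqref{eq:maximal} to $D$ on dyadic shells. With probability at least $1-C/(a\eta)$, we have $|(P_n-P)D(\theta)|\le\eta\ex(\theta)$ whenever $\sqrt n\norm{u}\ge a$. On the ball $\sqrt n\norm{u}\le a$, differentiability and the Lipschitz bound give $\sup|(P_n-P)D(\theta)|=o_P(1/n)$~\cite[Lemma~19.31]{vdV98}. Hence $T(P_n,\eta)=o_P(1/n)$.
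\end{proof}

\subsection{Infinite dimensions}

Theorem~\ref{thm:general} holds in any dimension, but the $1/n$ rate does not, even for linear losses.

\begin{proposition}
There are $1$-Lipschitz affine losses on a compact convex subset of $\ell_2$, and a cube, such that every estimator has $\limsup_nn^\gamma R_n(\est,P_t)=\infty$ for almost every $t$ and all $\gamma>\frac12$.
\end{proposition}
\begin{proof}
Let $b_1,b_2,\ldots$ be the standard basis. Take $\Theta=\{\theta:|\theta_j|\le2^{-j}\}$, $\cZ=\{\pm b_j\}$, $\ell_z(\theta)=1+\ip{z}{\theta}$, and $P_0(\pm b_j)=2^{-j-1}$. Let $\epsilon_j=2^{-j^2-2}$. Form a cube from the odd functions $\epsilon_j\ip{z}{b_j}$, with coordinates $t_j$, together with small even functions that complete the span. Then $L_{P_t}(\theta)=1+\sum_j2^{-j}\epsilon_jt_j\theta_j$.

Suppose $t$ and $t'$ differ only in the sign of $t_j$, with $|t_j|\ge\frac12$. Then $\ex_{P_t}+\ex_{P_{t'}}\ge4^{-j}\epsilon_j$ on $\Theta$, and the KL-divergence between $P_t$ and $P_{t'}$ is $O(\epsilon_j^2)$. At $n=\epsilon_j^{-2}$, the two risks therefore sum to at least $c4^{-j}n^{-1/2}=n^{-1/2-o(1)}$. Any set of positive measure contains such a pair for all large $j$, as one sees by approximating it by a set depending on finitely many coordinates. So $\{t:R_n(\est,P_t)\le Cn^{-\gamma}\text{ for all }n\}$ has measure zero for every $C$ and every $\gamma>\frac12$.
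\end{proof}

\section{Discussion}

Efficiency theory usually obtains second derivatives by assuming that the population loss is smooth in $\theta$. The results here obtain them from concavity of the optimal value in $P$, which holds in every loss minimization problem. Convexity in finitely many dimensions then makes the resulting bound attainable by the ordinary empirical minimizer.

Several questions remain. Theorem~\ref{thm:erm} does not cover minimizers at boundary points near which the losses lack a square-integrable Lipschitz constant, nor problems whose infimum is not attained. When $\kappa(P)=0$ we show only that the risk is $o(1/n)$, and a finer benchmark would be needed to compare estimators. We have not computed the critical exponent in~\eqref{eq:game} for each individual loss; Proposition~\ref{prop:cantor} shows that it depends on the fractal structure of a null set. Finally, we do not know whether a single-pass stochastic gradient method can attain $\kappa(P)$ at almost every $P$.

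\appendix

\section{Technical proofs}

\subsection{Existence of a score}\label{app:score}

The function $\tilde\ell_z(\theta)=\min_{\theta'\in K}\{\ell_z(\theta')+M(z)\norm{\theta-\theta'}\}$ is convex and $M(z)$-Lipschitz on $\R^d$, and it agrees with $\ell_z$ on $K$. Since $\theta\opt$ minimizes $\E_P[\tilde\ell_Z]$ over $K$, some subgradient $b$ of this function at $\theta\opt$ satisfies $\ip{b}{\theta-\theta\opt}\ge0$ on $K$.

For finite convex functions, every subgradient of the expectation is the expectation of a measurable selection of subgradients~\cite{Bertsekas}. So $b=\E_P[\tilde g]$ for some $\tilde g(z)\in\partial\tilde\ell_z(\theta\opt)$. Take $g=\tilde g-b$, which has mean zero and norm at most $M+\E_P[M]$. On $K$ we have $D_z(\theta)\ge\ip{b}{\theta-\theta\opt}\ge0$. Thus $\theta\opt$ is a local minimizer of the convex function $D_z$ on $\Theta$, and hence a global one.

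\subsection{Proof of Lemma~\ref{lem:bayes}}\label{app:bayes}

Let $\Delta_n=n^{-1/2}\sum_ie(Z_i)$, so that $\Delta_n\cd\xi$ under $P$. Because $e$ is bounded, a Taylor expansion gives
\[
  \log\frac{dQ^n_{v/\sqrt n}}{dP^n}=\ip{v}{\Delta_n}-\tfrac12\norm{v}^2+o_P(1)
\]
uniformly over $\norm{v}\le\rho$. The integral in the lemma is therefore at least $\E_{P^n}[\exp(o_P(1))\,G_\rho(\Delta_n)]$, where
\[
  G_\rho(\Delta)=\inf_{b\in\R^m}\int_{\norm{v}\le\rho}w(\Lambda(b-Fv))\exp\big(\ip{v}{\Delta}-\tfrac12\norm{v}^2\big)\,\pi_\sigma(dv).
\]
The function $G_\rho$ is continuous and nonnegative, so the limit inferior is at least
\[
  \E[G_\rho(\xi)]\ge\E[G_\infty(\xi)]-\pi_\sigma(\norm{v}>\rho).
\]
Now $\E[G_\infty(\xi)]$ is the Bayes risk for estimating $Fv$ from one $\mathsf N(v,I)$ observation under the prior $\pi_\sigma$. The posterior is Gaussian with covariance $\tau^2I$, where $\tau^2=\sigma^2/(1+\sigma^2)$. Anderson's lemma~\cite[Lemma~8.5]{vdV98} states that shifting a centered Gaussian cannot decrease the mean of a function with symmetric convex sublevel sets. The Bayes risk thus equals $\E[w(\Lambda(\tau F\xi))]$. Let $\rho\to\infty$ and then $\sigma\to\infty$.

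\end{document}
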